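\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\no}{\mathit{not}\ }
\newcommand{\ar}{\leftarrow}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\up}{\mathit{up}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\out}{\mathit{out}}
\newcommand{\visit}{\mathit{visit}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\lin}{[\Omega]^{\mathit{lin}}}

\title{Programs with Integer Weight Constraints\\
as Nonnested Programs of Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferraris and Lifschitz translated programs with weight constraints into
programs with nested expressions and, with the help of new atoms, into
nonnested programs whose answer sets correspond one-to-one to the original
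ones. Their translations can be exponentially large, and the size bounds
known for later one-to-one translations are superlinear. We show that every
finite program with nonnegative integer weights, written in binary, has a
one-to-one nonnested translation of linear size, where an atom counts as one
symbol. Recursion through constraints is unrestricted. A constraint with
$m\geq 2$ elements and $b$-bit weights contributes $O(m+mb/\log m)$ symbols.
For $b\leq m$ this is optimal in the worst case, up to a constant factor,
even among translations that use nested expressions. Our translation does
not proceed rule by rule, but it can be applied to any part of a program
that shares no head literal and no positive cycle with the rest.
\end{abstract}

\section{Introduction}

Weight constraints~\cite{sim02} extend logic programs under the answer set
semantics~\cite{gel88} with conditions on sums. For instance, the rule
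\begin{equation}\label{ex1}
p\ar 2\leq\{a,b,c\}
\end{equation}
derives $p$ once two of the atoms $a$, $b$, $c$ have been derived. Ferraris
and Lifschitz~\cite{fer05} proved that a program~$\Omega$ of this kind has
the same answer sets as a certain program~$[\Omega]$ with nested
expressions. From $[\Omega]$ they obtained a nonnested
program~$[\Omega]^{nn}$, which has the traditional syntax but contains new
atoms. This translation is \emph{one-to-one}: deleting the new atoms is a
bijection onto the answer sets for~$\Omega$. A constraint with $m$ elements
and integer weights of sum~$W$ contributes $O(mW)$ rules to~$[\Omega]^{nn}$.
This bound is quadratic for cardinality constraints, and it is exponential
in the number of digits of the weights.

How small can a one-to-one nonnested translation be? A binary adder
evaluates a constraint with a linear number of gates, and every gate can be
described by one or two rules. But adders use negation, and so they lose
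track of which atoms are derived from which. This matters when constraints
are recursive, as in the program that consists of~(\ref{ex1}) and
\begin{equation}\label{ex2}
a\ar p,\qquad b,\qquad c.
\end{equation}
One remedy is to guess which elements of the constraint justify~$p$, to
count them with an adder, and to make $p$ depend positively on each of them.
The resulting translation is not one-to-one: if $a$, $b$, $c$ are all facts
then any two of them will do. Nor can we insist on the first two true
elements. In the presence of~(\ref{ex2}) these are $a$ and~$b$, and that
justification is circular.

We resolve this difficulty by guessing the whole run of a fixed depth-first
derivation procedure. The run can be recorded with two bits for every edge
of a graph associated with the program. The record is unique, and it can be
checked by a small circuit together with a single test for acyclicity. This
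leads to a one-to-one nonnested translation~$\lin$ of any finite program
with nonnegative weights (Theorem~\ref{th:sound}). For integer weights
written in binary, its size is linear in the size of~$\Omega$, with every
atom counted as one symbol. More precisely, a constraint with $m\geq2$
elements and $b$-bit weights contributes
\begin{equation}\label{bound}
O\Big(m+\frac{mb}{\log m}\Big)
\end{equation}
symbols, and a constraint with arbitrary nonnegative real weights
contributes $O(m^2)$ (Theorem~\ref{th:size}). For $b\leq m$,
bound~(\ref{bound}) cannot be improved in the worst case, even if nested
expressions are allowed and the one-to-one requirement is dropped
(Theorem~\ref{th:lower}).

Unlike the translations in~\cite{fer05}, ours does not treat each rule in
isolation. It can, however, be applied to a part of a program, provided that
this part has no head literal and no positive cycle in common with the rest
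(Theorem~\ref{th:context}).

The closest earlier results are the translations based on sorting and
merging networks. They work rule by rule and are one-to-one. Bomanson and
Janhunen~\cite{bom13} use $O(m\log^2m)$ rules for a cardinality constraint,
and Bomanson, Gebser and Janhunen~\cite{bom14} use $O(mb\log^2m)$ rules for
$b$-bit weights. The networks of Ajtai, Koml\'os and
Szemer\'edi~\cite{ajt83} save one logarithm in each case. Compared with
these improved bounds, (\ref{bound}) is smaller by a factor of order
$\log m$ for cardinality constraints, and of order $\log^2m$ when
$b\geq\log m$. Nguyen, Janhunen and Niemel\"a~\cite{ngu11} remarked that
``linear normalization of cardinality and weight rules seems impossible.''
Our result shows that it is possible when the unit of translation is a
program instead of a rule.

Two other lines of work supply ingredients of our construction. Guessing
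justifications and testing them for acyclicity is the method
of~\cite{geb14,bom16}, where one answer set may admit many guesses.
Uniqueness can be achieved with level rankings~\cite{jan06,nie08}, which
Janhunen~\cite{jan23} extended to weight constraints. He requires the
elements derived before the head to reach the bound, and those derived still
earlier to fall short of it; our condition~(b) in Section~\ref{sec:cert}
follows this idea. When ranks are written in binary, however, comparing them
costs a logarithmic number of rules for each element. What is new here is a
way to enforce a unique order of derivation without storing any ranks. The
arithmetic circuits and the counting argument used below are standard
techniques, and we credit them where they occur.

Section~\ref{sec:programs} fixes the terminology.
Section~\ref{sec:derivations} describes the derivation procedure and its
certificates. The translation and its size are the subject of
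Section~\ref{sec:translation}, and Section~\ref{sec:parts} deals with parts
of programs. The longer proofs are collected in Section~\ref{sec:proofs}.

\section{Programs with Weight Constraints}\label{sec:programs}

\subsection{Syntax}

We use the language of~\cite{fer05}. A \emph{literal} is an atom $a$ or its
classical negation~$\neg a$. For a literal~$l$, the expression $l$ is a
\emph{positive} rule element and $\no l$ is a \emph{negative} one. A
\emph{weight constraint} has the form
\begin{equation}\label{wc}
L\leq\{c_1=w_1,\dots,c_m=w_m\}\leq U,
\end{equation}
with rule elements~$c_i$, nonnegative real weights~$w_i$, and bounds
$L,U\in\mathbb R\cup\{-\infty,+\infty\}$. Weights equal to~1 and trivial
infinite bounds may be omitted. In a \emph{cardinality constraint} all
weights are~1. A \emph{program with weight constraints} is a set of rules
\begin{equation}\label{rule}
C_0\ar C_1,\dots,C_n,
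\end{equation}
where each $C_i$ is a weight constraint. All programs in this paper are
finite. The positive elements of~$C_0$ are the \emph{head literals}
of~(\ref{rule}).

In a \emph{nonnested} rule, the head is a literal or~$\bot$ and the body is
a list of rule elements. Such a rule is a special case of~(\ref{rule}) if we
read an element~$c$ as $1\leq\{c\}$ and $\bot$ as $1\leq\{\,\}$. A set of
literals will also be regarded as a program consisting of facts.

In a \emph{program with nested expressions}~\cite{lif99}, heads and bodies
are formed from literals, $\top$ and~$\bot$ using $\mathit{not}$,
conjunction and disjunction. These programs appear only in
Theorem~\ref{th:lower}. Two properties of their semantics are needed there:
answer sets consist of literals that occur in the program, and renaming
atoms in a program renames them in its answer sets.

\subsection{Semantics}

With a constraint~$C$ of the form~(\ref{wc}) we associate two Boolean
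functions of $y\in\{0,1\}^m$:
\[
\lo_C(y)\ \text{ iff }\ L\leq\sum_iw_iy_i,
\qquad
\up_C(y)\ \text{ iff }\ \sum_iw_iy_i\leq U.
\]
The function $\lo_C$ is monotone, because the weights are nonnegative.

Let $Z$ be a consistent set of literals. It satisfies $l$ if $l\in Z$, and
it satisfies $\no l$ if $l\notin Z$. Let $y^Z$ be the vector whose $i$th
bit tells whether $Z$ satisfies~$c_i$. Then $Z$ \emph{satisfies}~$C$ if
$\lo_C(y^Z)$ and $\up_C(y^Z)$ hold. We write $Z\models\Omega$ if $Z$
satisfies the head of every rule of~$\Omega$ whose body constraints it
satisfies.

For a second set~$Z'$ of literals, let $y^{Z,Z'}$ agree with~$y^Z$ on the
negative elements, and let its bit for a positive element~$c_i$ tell whether
$c_i\in Z'$. We say that $Z'$ \emph{enables}~$C$, relative to~$Z$, if
$\lo_C(y^{Z,Z'})$ and $\up_C(y^Z)$ hold. The set~$Z'$ is \emph{closed
under}~$\Omega^Z$ if, whenever it enables all body constraints of a rule
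of~$\Omega$, it contains those head literals of the rule that belong to~$Z$.
By monotonicity there is a least closed set, $\cl(\Omega^Z)$, and it is
contained in~$Z$. The set~$Z$ is an \emph{answer set} for~$\Omega$ if
\[
Z\models\Omega\quad\text{and}\quad\cl(\Omega^Z)=Z.
\]
This is the definition in~\cite[Section~3.2]{fer05} with the
reduct~$\Omega^Z$ unfolded. For nonnested programs it agrees with the usual
one.

\subsection{Size}

The \emph{size} of a nonnested program, or of a program with nested
expressions, is the number of occurrences in it of atoms and of the symbols
$\neg$, $\mathit{not}$, $\ar$, $\top$, $\bot$, comma and semicolon. An empty
body is counted as~$\top$.

A program~$\Omega$ with weight constraints is \emph{integral} if its weights
and finite bounds are integers. Its size~$\|\Omega\|$ is the number of its
symbols when these integers are written in binary. In both languages an atom
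counts as one symbol, whatever the length of its name.

Circuits are acyclic and consist of constants, negations, and binary
conjunctions and disjunctions. Logarithms are to base~2.

\section{Depth-First Derivations}\label{sec:derivations}

Fix a nonempty program~$\Omega$ with weight constraints. Let $\Lit$ be the
set of literals~$l$ such that $l$ or $\no l$ is a rule element of~$\Omega$,
and let $H\subseteq\Lit$ be the set of its head literals. Throughout this
section, $Z$ is a finite consistent set of literals. The members of
$Z\setminus H$ are treated as given facts. Answer sets for~$\Omega$ itself
have no such members, but we will need them in Section~\ref{sec:parts}.

\subsection{The Graph of a Program}

The \emph{graph of}~$\Omega$ has a node called the \emph{root}, a node for
each literal in~$\Lit$, a node for each rule, and a node for each occurrence
of a constraint in a body. Its edges lead
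\begin{itemize}
\item from the root to every other node;
\item from a literal~$l$ to a constraint~(\ref{wc}), one edge for each $i$
such that $c_i=l$;
\item from each body constraint to its rule;
\item from each rule to each of its head literals.
\end{itemize}
No edge enters the root, and no edge joins a node to itself. We number the
edges leaving a node~$v$ from 1 to~$d(v)$, in any way. For a set~$F$ of
nodes, $\out(F)$ is the set of edges whose source is in~$F$.

For a node~$v$ other than the root and a set~$I$ of edges, the \emph{firing
condition} $f_v(Z,I)$ holds if $I$ contains the edge from the root to~$v$
and, in addition,
\begin{itemize}
\item for a literal~$v$: $v\in Z$, and either $v\notin H$ or $I$ contains an
edge from a rule to~$v$;
\item for a constraint $v=C$: $\up_C(y^Z)$ and $\lo_C(y)$ hold, where $y$
agrees with~$y^Z$ on the negative elements, and its bit for a positive
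element tells whether the corresponding edge is in~$I$;
\item for a rule~$v$: $I$ contains all edges entering~$v$.
\end{itemize}
Thus $f_v(Z,I)$ depends only on the edges of~$I$ that enter~$v$, it is
monotone in~$I$, and it is false if no edge of~$I$ enters~$v$.

A set~$F$ of nodes is \emph{saturated} if it contains the root and every
node~$v$ such that $f_v(Z,\out(F))$ holds. By $F_Z$ we denote the least
saturated set.

\begin{proposition}\label{prop:graph}
$Z$ is an answer set for $\Omega\cup(Z\setminus H)$ iff $Z\models\Omega$ and
$Z\cap\Lit\subseteq F_Z$.
\end{proposition}

\begin{proof}
Let $K=\cl((\Omega\cup(Z\setminus H))^Z)$. The root, the literals in
$K\cap\Lit$, the constraints enabled by~$K$, and the rules whose body
constraints are all enabled by~$K$ form a saturated set. Hence
$F_Z\cap\Lit\subseteq K$.

Conversely, let $K'=(F_Z\cap\Lit)\cup(Z\setminus H)$. Saturation gives
$(Z\setminus H)\cap\Lit\subseteq F_Z$, so that $K'\cap\Lit=F_Z\cap\Lit$. If
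$K'$ enables the body constraints of a rule, then $F_Z$ contains these
constraints, hence the rule, hence its head literals that belong to~$Z$. So
$K'$ is closed, and $K\subseteq K'$.

We have shown that $K\cap\Lit=F_Z\cap\Lit$. Since
$Z\setminus\Lit\subseteq K\subseteq Z$, the equality $K=Z$ is equivalent to
$Z\cap\Lit\subseteq F_Z$.
\end{proof}

The set~$F_Z$ can be found by a depth-first version of forward
chaining~\cite{dow84}. Start with $I=\emptyset$ and apply the following
procedure to the root:
\begin{quote}
$\visit(v)$: Mark $v$ as visited. For each edge~$e$ leaving~$v$, in order,
add $e$ to~$I$; if the target~$w$ of~$e$ is not yet visited and $f_w(Z,I)$
holds, call $\visit(w)$ before going on to the next edge.
\end{quote}
We say that $e$ is \emph{processed} when it is added to~$I$, and that it
\emph{fires} if it causes a call.

By monotonicity and induction, every visited node belongs to~$F_Z$. If a
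node~$w$ is never visited, then its firing condition was false after the
last of the processed edges entering~$w$ had been added to~$I$. So the
visited nodes form a saturated set, and that set is~$F_Z$.

\subsection{Certificates}\label{sec:cert}

We will record a run of the procedure by two sets of edges. The set~$T$ is
meant to consist of the edges that fire. The set~$B$ is meant to consist of
the edges that lead to a visited node and are processed before the visit to
that node begins.

Let $T$ and $B$ be arbitrary sets of edges, and let $F$ consist of the root
and the targets of the edges in~$T$. The \emph{precedence graph} of $(T,B)$
has the vertices $(v,j)$, where $v$ is a node and $0\leq j\leq d(v)$.
Intuitively, $(v,j)$ is the moment when $\visit(v)$ has finished with its
first $j$ edges. If $e$ is the $j$th edge leaving~$v$, and $w$ is its
target, then $e$ contributes up to four arcs:
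\begin{align}
(v,j-1)&\to(v,j)&&\text{always},\label{arc1}\\
(v,j-1)&\to(w,0)&&\text{if }e\in B,\label{arc2}\\
(w,0)&\to(v,j-1)&&\text{if }e\notin B\text{ and }v,w\in F,\label{arc3}\\
(w,d(w))&\to(v,j)&&\text{if }e\in T.\label{arc4}
\end{align}
We speak of nodes and edges in the graph of~$\Omega$, and of vertices and
arcs in the precedence graph.

The pair $(T,B)$ is a \emph{certificate} for~$Z$ if
\begin{enumerate}
\item[(a)] $T\subseteq B$, both ends of every edge in~$B$ belong to~$F$, and
no two edges in~$T$ have the same target;
\item[(b)] for every $v\in F$ other than the root, $f_v(Z,B)$ is true and
$f_v(Z,B\setminus T)$ is false;
\item[(c)] for every $v\notin F$, $f_v(Z,\out(F))$ is false;
\item[(d)] the precedence graph is acyclic.
\end{enumerate}

Consider, for example, the program (\ref{ex1}),~(\ref{ex2}) with
$Z=\{a,b,c,p\}$, and let $C$ be the body of~(\ref{ex1}). Suppose that the
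first edge of the root leads to~$C$, and that $b$ is visited before~$c$. In
the record of this run, $B$ contains the edges to~$C$ from the root,
from~$b$ and from~$c$, and the last of these is in~$T$. No certificate can
place the edge from~$a$ to~$C$ in~$B$. If it did, then (a) and~(b) would
force the whole path from~$C$ through~$p$ to~$a$ into~$B$, and
arcs~(\ref{arc1}) and~(\ref{arc2}) would form a cycle.

\begin{proposition}\label{prop:unique}
There is exactly one certificate for~$Z$, and its set~$F$ equals~$F_Z$.
\end{proposition}

The proof is given in Section~\ref{sec:proof1}. Its idea is that the
traversal of the tree~$T$ is a path in the precedence graph through all
vertices $(v,j)$ with $v\in F$. In an acyclic graph, such a path determines
the direction of every other arc between these vertices. Consequently the
test for acyclicity verifies both the claims that an edge was processed
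early and the claims that an edge was processed late.

\section{Translation}\label{sec:translation}

\subsection{Definition}

By a \emph{possible arc} we mean one of the four arcs
(\ref{arc1})--(\ref{arc4}) associated with an edge, whether or not its
condition holds. A \emph{checking circuit} for~$\Omega$ has inputs $z_l$ for
$l\in\Lit$, and $\mathit{tree}_e$, $\mathit{before}_e$ for all edges~$e$.
These inputs describe $Z\cap\Lit$, $T$ and~$B$. The circuit has
\begin{itemize}
\item a gate~$\ok$ that is true iff $Z\models\Omega$, conditions (a)--(c)
hold, and $Z\cap\Lit\subseteq F$;
\item for each possible arc~$\alpha$, a gate~$g_\alpha$ that is true iff the
condition for~$\alpha$ holds.
\end{itemize}

Choose a checking circuit, and regard its inputs and gates as new atoms. The
nonnested program~$\lin$ consists of four groups of rules.

\medskip\noindent\emph{1. Rules that choose the inputs:}
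\begin{equation}\label{guess}
\begin{array}{lll}
l\ar\no q_l&&(l\in H),\\
q_l\ar\no l,\quad&z_l\ar\no q_l\quad&(l\in\Lit),\\
x\ar\no\bar x,&\bar x\ar\no x&
(x\text{ is }\mathit{tree}_e\text{ or }\mathit{before}_e).
\end{array}
\end{equation}

\noindent\emph{2. Rules that evaluate the circuit.} For a gate $g=g'\wedge
g''$ we include $g\ar g',g''$; for $g=g'\vee g''$, the rules $g\ar g'$ and
$g\ar g''$; for the negation~$g$ of~$g'$, the rule $g\ar\no g'$. A gate that
is the constant true is included as a fact.

\medskip\noindent\emph{3. Rules that test acyclicity,} in the manner
of~\cite{bom16}. For every possible arc~$\alpha$, with source~$u$,
\begin{equation}\label{acyc1}
p_\alpha\ar\no g_\alpha,\qquad p_\alpha\ar p_u,
\end{equation}
and for every vertex~$u$, with possible arcs $\alpha_1,\dots,\alpha_k$
entering it,
\begin{equation}\label{acyc2}
p_u\ar p_{\alpha_1},\dots,p_{\alpha_k}.
\end{equation}

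\noindent\emph{4. Rules that require all tests to succeed:}
\begin{equation}\label{tests}
\bot\ar\no\ok,\qquad\bot\ar\no p_u\quad\text{for every vertex }u.
\end{equation}

The atoms $q_l$, $\bar x$, $p_\alpha$ and $p_u$ are new as well. The set of
all new atoms is denoted by~$Q_\Omega$.

\begin{theorem}\label{th:sound}
Let $\Omega$ be a finite program with weight constraints, with nonnegative
real weights. For every choice of a checking circuit, deleting the atoms
in~$Q_\Omega$ maps the answer sets for~$\lin$ bijectively onto the answer
sets for~$\Omega$.
\end{theorem}

\subsection{Size of the Translation}

For a constraint~$C$, let $m_C$ be the number of its elements. If its
weights are integers, let $D_C$ be the total number of their binary digits,
and let $b_C$ be the largest number of digits in one weight. The sums below
extend over all occurrences of constraints in~$\Omega$.

\begin{theorem}\label{th:size}
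Let $\Omega$ be a finite nonempty program with weight constraints, with
nonnegative weights.
\begin{enumerate}
\item[(i)] If $\Omega$ is integral then a translation~$\lin$ of size
\[
O\Big(\sum_C\Big(1+m_C+
\min\Big\{D_C,\frac{m_Cb_C}{\log(m_C+2)}\Big\}\Big)\Big)
\]
can be computed in polynomial time. In particular, its size is
$O(\|\Omega\|)$.
\item[(ii)] For real weights, the checking circuit can be chosen so that
$\lin$ has size $O\big(\sum_C(1+m_C^2)\big)$.
\end{enumerate}
\end{theorem}

The constants in these estimates are absolute. The corresponding bound for
real weights in~\cite{fer05} is $O\big(\sum_C2^{m_C}\big)$.

The next theorem shows that~(\ref{bound}) is tight for $b\leq m$. It applies
to a larger class of translations than the one-to-one nonnested ones.

\begin{theorem}\label{th:lower}
For all integers $m\geq2$ and $1\leq b\leq m$ there is a constraint
\[
L\leq\{a_1=w_1,\dots,a_m=w_m\},
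\]
with nonnegative integer weights below~$2^b$, that has the following
property. Let $\Omega$ consist of this constraint as a rule with the empty
body. If the answer sets for~$\Omega$ are exactly the intersections with
$\{a_1,\dots,a_m\}$ of the answer sets for a program~$\Pi$ with nested
expressions, then the size of~$\Pi$ is at least
\[
\max\Big\{m,\frac{mb}{24\log m}\Big\}.
\]
\end{theorem}

\section{Translating a Part of a Program}\label{sec:parts}

The program~$\lin$ cannot be substituted for~$\Omega$ in an arbitrary
context. Let $\Omega$ be $a\ar b$ and let $\Gamma$ be $b\ar a$. The only
answer set for $\Omega\cup\Gamma$ is empty. But $\lin$ treats $b$ as given
whenever it is true, so that $\lin\cup\Gamma$ also has an answer set
containing $a$ and~$b$.

The \emph{positive dependency graph} of a program has literals as its
vertices. It has an edge from~$l'$ to~$l$ if some rule has $l'$ as a
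positive element of a body constraint and $l$ as a head literal. In the
example above, a cycle of this graph runs through both programs.

\begin{theorem}\label{th:context}
Let $\Omega$ and $\Gamma$ be finite programs with weight constraints, with
nonnegative weights, and let $H$ be the set of head literals of~$\Omega$.
Assume that
\begin{itemize}
\item $\Gamma$ contains no atom from~$Q_\Omega$ and has no head literal
in~$H$, and
\item each strongly connected component of the positive dependency graph of
$\Omega\cup\Gamma$ is contained in~$H$ or disjoint from~$H$.
\end{itemize}
Then deleting the atoms in~$Q_\Omega$ maps the answer sets for
$\lin\cup\Gamma$ bijectively onto the answer sets for $\Omega\cup\Gamma$.
\end{theorem}

These are the conditions under which Oikarinen and Janhunen~\cite{oik08}
compose program modules. They hold, for instance, when $\Gamma$ consists of
facts outside~$H$ and of rules with the head~$\bot$, all in the original
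vocabulary. One translation of~$\Omega$ can therefore be reused with
different input data and different queries.

\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:sound}}\label{sec:proof1}

Suppose that $T$ is a tree with the set of nodes~$F$, directed away from the
root. For $w\in F$ other than the root, let $t_w$ be the edge of~$T$
entering~$w$. The \emph{tour} of a node $v\in F$ is a list of vertices,
defined recursively. It begins with $(v,0)$. Then, for $j=1,\dots,d(v)$, it
continues with the tour of the target of the $j$th edge of~$v$, if that edge
is in~$T$, and in either case with $(v,j)$.

The tour of the root, which we call simply the tour, lists every vertex
$(v,j)$ with $v\in F$ exactly once. If $e$ is the $j$th edge leaving~$v$, we
write $\langle e\rangle$ for $(v,j-1)$. The set $\out(F)$ is linearly
ordered by letting $e\prec e'$ when $\langle e\rangle$ precedes
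$\langle e'\rangle$ in the tour. Note that $(w,0)$ comes immediately
after~$\langle t_w\rangle$.

\begin{lemma}\label{lem:order}
Assume that $(T,B)$ satisfies~(a). Then it satisfies~(d) iff $T$ is a tree
on~$F$ directed away from the root and, for every edge~$e$ with both ends
in~$F$,
\begin{equation}\label{order}
e\in B\quad\text{iff}\quad e\preceq t_w,
\qquad\text{where $w$ is the target of $e$.}
\end{equation}
\end{lemma}

\begin{proof}
Assume~(d). If an edge of~$T$ leads from~$v$ to~$w$, then it belongs to~$B$,
and arcs~(\ref{arc1}) and~(\ref{arc2}) give a nonempty path from $(v,0)$ to
$(w,0)$. So $T$ has no cycles. By~(a), every node of~$F$ other than the root
is entered by exactly one edge of~$T$, and the source of that edge is
in~$F$. Hence $T$ is a tree as required.

Any two consecutive vertices of the tour are joined by an arc of the
form~(\ref{arc1}), (\ref{arc2}) or~(\ref{arc4}). An arc leading backward in
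the tour would therefore close a cycle, so all arcs between vertices of the
tour lead forward. Let $e$ have both ends in~$F$, and let $w$ be its target.
If $e\in B$ then arc~(\ref{arc2}) shows that $\langle e\rangle$ precedes
$(w,0)$, so that $e\preceq t_w$. If $e\notin B$ then arc~(\ref{arc3}) shows
that $(w,0)$ precedes $\langle e\rangle$, so that $t_w\prec e$.

Conversely, assume that $T$ is such a tree and that (\ref{order}) holds.
By~(a), the only arcs that touch vertices outside the tour are the
arcs~(\ref{arc1}) with $v\notin F$. They form disjoint paths that do not
meet the tour. It remains to check that the other arcs lead forward in the
tour. For (\ref{arc1}) and~(\ref{arc4}) this follows from the definition of
the tour. For~(\ref{arc2}) we have $e\preceq t_w$, so that
$\langle e\rangle$ precedes $(w,0)$. For~(\ref{arc3}) we have $t_w\prec e$,
so that $\langle e\rangle$ equals $(w,0)$ or follows it. Equality is
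impossible, because no edge joins a node to itself.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
\emph{Existence.} Run the procedure, and let $T$ be the set of edges that
fire. Then $F$ is the set of visited nodes, which is~$F_Z$. The tree~$T$ is
the tree of recursive calls, and the procedure processes the edges of
$\out(F)$ in the order~$\prec$. Let $B$ consist of the edges~$e$ with both
ends in~$F$ such that $e\preceq t_w$, where $w$ is the target of~$e$.

Condition~(a) is clear, (c) holds because $F_Z$ is saturated, and (d)
follows from Lemma~\ref{lem:order}. To check~(b), take $w\in F$ other than
the root. When $t_w$ fired, $I$ and~$B$ had the same edges entering~$w$.
Hence $f_w(Z,B)$ is true. If no edge of $B\setminus T$ enters~$w$ then
$f_w(Z,B\setminus T)$ is false. Otherwise, consider the moment when the last
such edge was processed. Then $I$ and $B\setminus T$ had the same edges
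entering~$w$, the node~$w$ was not yet visited, and the edge did not fire.
So $f_w(Z,B\setminus T)$ is false in this case too.

\medskip\noindent\emph{Uniqueness.} Let $(T,B)$ be any certificate. By
Lemma~\ref{lem:order}, its tour is defined and (\ref{order}) holds. For an
edge $e\in\out(F)$ with target~$w$, let
$I_e=\{e'\in\out(F):e'\preceq e\}$. We claim that
\begin{equation}\label{test}
e\in T\quad\text{iff}\quad
\text{no edge of $T$ entering $w$ precedes $e$, and $f_w(Z,I_e)$ holds.}
\end{equation}
There are four cases.
\begin{itemize}
\item If $w\notin F$ then $e\notin T$, and $f_w(Z,I_e)$ is false by~(c) and
monotonicity.
\item If $w\in F$ and $e\prec t_w$ then $e\notin T$. By~(\ref{order}), the
edges of~$I_e$ entering~$w$ belong to $B\setminus T$. So $f_w(Z,I_e)$ is
false by~(b) and monotonicity.
\item If $e=t_w$ then, by (a) and~(\ref{order}), $I_e$ and~$B$ have the same
edges entering~$w$. By~(b), both sides of~(\ref{test}) are true.
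\item If $w\in F$ and $t_w\prec e$ then both sides are false.
\end{itemize}

We now show, by induction along~$\prec$, that the procedure processes the
edges of $\out(F)$ in this order and that exactly the edges of~$T$ fire.
Suppose this is so for all edges preceding~$e$. Then the calls and returns
made so far have followed the tour, and $e$ is the next edge to be
processed. At that point $I$ becomes~$I_e$, and the visited nodes are the
root and the targets of the edges of~$T$ that precede~$e$. The test made by
the procedure is thus the right-hand side of~(\ref{test}), and $e$ fires iff
$e\in T$. After the last edge of $\out(F)$, all calls return.

So $T$ is the set of edges that fire. It determines $F$ and~$\prec$, and
then $B$ is determined by (a) and~(\ref{order}).
\end{proof}

\begin{lemma}\label{lem:facts}
Let $X$ be a finite set of literals that is disjoint from~$H$ and does not
mention atoms from~$Q_\Omega$. Deleting the atoms in~$Q_\Omega$ maps the
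answer sets for $\lin\cup X$ bijectively onto the answer sets for
$\Omega\cup X$.
\end{lemma}

\begin{proof}
Let $Z$ be a consistent set of literals with $Z\setminus H=X$, and let $T$,
$B$ be sets of edges. Call the triple $(Z,T,B)$ \emph{accepted} if it makes
the gate~$\ok$ true and its precedence graph is acyclic. Let $Y(Z,T,B)$
consist of
\begin{itemize}
\item the members of~$Z$, and the atoms~$q_l$ for $l\in\Lit\setminus Z$;
\item the true inputs and gates of the circuit, and the atoms~$\bar x$ for
the false inputs~$x$ of the forms $\mathit{tree}_e$, $\mathit{before}_e$;
\item all atoms $p_\alpha$ and~$p_u$.
\end{itemize}
Different triples give different sets. We first show that the answer sets
for $\lin\cup X$ are the sets $Y(Z,T,B)$ for accepted triples.

When the values of the gates are fixed, rules (\ref{acyc1})
and~(\ref{acyc2}) derive all atoms~$p_u$ iff the precedence graph is
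acyclic. Indeed, in an acyclic graph they derive these atoms in topological
order, and then all atoms~$p_\alpha$ are derived as well. On a cycle, no
vertex can be the first whose atom is derived.

Let $Y$ be an answer set for $\lin\cup X$, and let $Z=Y\setminus Q_\Omega$.
The head literals of~$\lin$ belong to $H\cup Q_\Omega$, so that
$Z\setminus H=X$. By~(\ref{guess}), we have $q_l\in Y$ iff $l\notin Z$, we
have $z_l\in Y$ iff $l\in Z$, and $Y$ contains exactly one atom from each
pair $x,\bar x$. These pairs define $T$ and~$B$. By induction on the
circuit, a gate belongs to~$Y$ iff it is true. In view of~(\ref{tests}) and
the previous paragraph, $(Z,T,B)$ is accepted and $Y=Y(Z,T,B)$.

Conversely, let $Y=Y(Z,T,B)$ for an accepted triple. This set is consistent
and satisfies all rules. Relative to~$Y$, the facts~$X$ and
rules~(\ref{guess}) derive $Z$, the true inputs, and the atoms $q_l$
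and~$\bar x$ that belong to~$Y$. The second group of rules then derives the
true gates, and the third derives all $p_\alpha$ and~$p_u$. So $Y$ is an
answer set.

A triple is accepted iff $(T,B)$ is a certificate for~$Z$,
$Z\models\Omega$, and $Z\cap\Lit\subseteq F$. By
Proposition~\ref{prop:unique}, a set~$Z$ with $Z\setminus H=X$ occurs in at
most one accepted triple, and it occurs in one iff $Z\models\Omega$ and
$Z\cap\Lit\subseteq F_Z$. By Proposition~\ref{prop:graph}, this means that
$Z$ is an answer set for $\Omega\cup X$. Finally, every answer set~$Z$ for
$\Omega\cup X$ satisfies $Z\setminus H=X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sound}]
Take $X=\emptyset$ in Lemma~\ref{lem:facts}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:size}}

\begin{lemma}\label{lem:linear}
Suppose that, for every constraint~$C$ in~$\Omega$, the functions $\lo_C$
and~$\up_C$ are computed by a circuit with $\gamma_C$ gates. Then the
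checking circuit can be chosen so that $\lin$ has size
$O\big(\sum_C(1+m_C+\gamma_C)\big)$.
\end{lemma}

\begin{proof}
Let $M=\sum_C(1+m_C)$. The numbers of nodes, edges, vertices and possible
arcs are all $O(M)$.

The condition $v\in F$, for $v$ other than the root, is a disjunction over
the edges entering~$v$. That at most one of $x_1,\dots,x_k$ is true can be
checked with $O(k)$ gates: compute the disjunctions $x_1\vee\dots\vee x_i$
one after another, and require that none of them be true together
with~$x_{i+1}$. So $F$, condition~(a), the inclusion $Z\cap\Lit\subseteq F$
and the gates~$g_\alpha$ take $O(M)$ gates in all.

Conditions (b) and~(c) evaluate each firing condition three times. For a
literal or a rule, the cost of an evaluation is proportional to the number
of entering edges. For a constraint~$C$ it is $O(1+m_C+\gamma_C)$. The test
$Z\models\Omega$ needs one more copy of the circuit for each constraint, and
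$O(M)$ further gates.

Each gate contributes $O(1)$ symbols to~$\lin$. Rules
(\ref{guess})--(\ref{tests}) have total size $O(M)$, because each possible
arc occurs in only one rule~(\ref{acyc2}).
\end{proof}

It remains to estimate~$\gamma_C$. We begin with the familiar adder
construction; see~\cite{war98} for the use of adders in encoding linear
inequalities.

\begin{lemma}\label{lem:adder}
For fixed exponents $j_1,\dots,j_k\in\{0,\dots,h\}$, where $k\geq1$, the
binary digits of $\sum_ix_i2^{j_i}$ can be computed from the bits
$x_1,\dots,x_k$ with $O(k+h)$ gates. The sum can be compared with any
constant within the same bound.
\end{lemma}

\begin{proof}
Put $x_i$ in column~$j_i$, and treat the columns from the lowest upward.
While the current column has three or more bits, use a full adder to replace
three of them by one bit in this column and one in the next. If two bits
remain, use a half adder. Every full adder reduces the total number of bits,
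and half adders preserve it. So there are at most $k$ full adders. A column
with $c$ bits sends $\lfloor c/2\rfloor$ bits to the next, so that at most
$h+1+\log k$ columns are used, each with at most one half adder. Comparison
with a constant takes $O(1)$ gates for each column.
\end{proof}

The second estimate in the next lemma is obtained by collecting the weights
that have the same digit in a large base. This is the bucket technique known
from the evaluation of products of powers~\cite{pip76}.

\begin{lemma}\label{lem:circuits}
If $C$ has $m\geq2$ elements, and its weights are integers with at most $b$
binary digits each and $D$ digits in total, then $\lo_C$ and $\up_C$ can be
computed with $O(D)$ gates, and also with $O(m+mb/\log m)$ gates.
\end{lemma}

\begin{proof}
We may assume that some weight is nonzero. For the first estimate, apply
Lemma~\ref{lem:adder} with one copy of~$y_i$ for each nonzero binary digit
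of~$w_i$.

For the second, let $r=\lceil(\log m)/2\rceil$ and $J=\lceil b/r\rceil$, and
write the weights with $J$ digits in base~$2^r$. Note that
$2^r\leq2\sqrt m$. For $0\leq j<J$ and $0\leq a<2^r$, let $N_{j,a}$ be the
sum of the bits~$y_i$ over all $i$ such that digit number~$j$ of~$w_i$
is~$a$. Then
\begin{equation}\label{buckets}
\sum_iw_iy_i=\sum_{j,a}a\,2^{jr}N_{j,a}.
\end{equation}
For a fixed~$j$, each $y_i$ occurs in exactly one of the sums~$N_{j,a}$. By
Lemma~\ref{lem:adder} with $h=0$, all numbers~$N_{j,a}$ can therefore be
computed with $O(Jm)$ gates. Each has at most $1+\log m$ binary digits.

Expanding $a$ and~$N_{j,a}$ in binary turns the right-hand side
of~(\ref{buckets}) into a sum of at most
\[
J\,2^r\,r\,(1+\log m)=O(Jm)
\]
bits multiplied by powers of~2. The exponents are at most
$Jr+\log m=O(Jm)$. One more application of Lemma~\ref{lem:adder} gives a
circuit with $O(Jm)=O(m+mb/\log m)$ gates.
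\end{proof}

For real weights we use a theorem of Muroga, Toda and Takasu~\cite{mur61}.

\begin{fact}\label{fact:muroga}
A Boolean function of $m\geq2$ variables that is defined by a linear
inequality with real coefficients is also defined by an inequality
$t\leq\sum_iv_iy_i$, where $t$ and all $v_i$ are integers with $O(m\log m)$
binary digits.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{th:size}]
If $m_C\leq1$ then $O(1)$ gates suffice for $\lo_C$ and~$\up_C$. The bound
in~(i) now follows from Lemmas \ref{lem:linear} and~\ref{lem:circuits}. All
constructions in their proofs can be carried out in polynomial time.

For~(ii), apply Fact~\ref{fact:muroga} to $\lo_C$ and to the negation
of~$\up_C$. Both functions are monotone. A monotone function does not depend
on a variable that has a negative coefficient~$v_i$, so that such
coefficients can be replaced by~0. Lemma~\ref{lem:circuits} with
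$b=O(m_C\log m_C)$ gives $\gamma_C=O(m_C^2)$, and it remains to apply
Lemma~\ref{lem:linear}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

We use Shannon's counting argument~\cite{sha49}.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $h=\lceil b/2\rceil$. Then $h\leq b$ and
$m-h\geq\lfloor m/2\rfloor\geq m/3$. Consider the one-rule programs
\begin{equation}\label{family}
2^h-1\leq\{a_1=w_1,\dots,a_m=w_m\},
\end{equation}
where $w_i=2^{i-1}$ for $i\leq h$, and $w_i\in\{0,\dots,2^h-1\}$ is
arbitrary for $i>h$. The answer sets for~(\ref{family}) are the subsets of
$\{a_1,\dots,a_m\}$ that satisfy the constraint.

The subsets~$S$ of $\{a_1,\dots,a_h\}$ have all weights from 0 to $2^h-1$.
For $i>h$, the least weight of a set~$S$ such that $S\cup\{a_i\}$ is an
answer set is therefore $2^h-1-w_i$. So the answer sets determine the
weights, and programs~(\ref{family}) have $2^{h(m-h)}\geq2^{mb/6}$ different
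collections of answer sets.

For each of these programs take a smallest~$\Pi$ as in the statement of the
theorem; there is one by Theorem~\ref{th:sound}. Let $s$ be the largest of
their sizes. Since $\{a_1,\dots,a_m\}$ is an answer set for~(\ref{family}),
every $a_i$ occurs in~$\Pi$, and $s\geq m$.

Rename the other atoms of each~$\Pi$ so that they come from a fixed list of
$s$ atoms, and write its rules in prefix notation. We obtain a word of
length at most~$s$ over an alphabet of $m+s+7$ symbols, and this word
determines the program. There are at most $(2s+8)^s$ such words. Hence
\[
s\log(2s+8)\geq mb/6.
\]
If $s\geq m^2$ then $s\geq mb$. Otherwise
$\log(2s+8)\leq\log(4m^2)\leq4\log m$, and $s\geq mb/(24\log m)$. A
program~(\ref{family}) for which the size~$s$ is attained has the required
property.
\end{proof}

\subsection{Proof of Theorem~\ref{th:context}}

The following lemma is a form of the module theorem of~\cite{oik08}. We
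include a proof for the language used here.

\begin{lemma}\label{lem:split}
Let $A$ be a set of literals that contains all head literals of~$\Omega_1$
and no head literal of~$\Omega_2$. Assume that each strongly connected
component of the positive dependency graph of $\Omega_1\cup\Omega_2$ is
contained in~$A$ or disjoint from~$A$. A finite consistent set~$Z$ of
literals is an answer set for $\Omega_1\cup\Omega_2$ iff it is an answer set
both for $\Omega_1\cup(Z\setminus A)$ and for $\Omega_2\cup(Z\cap A)$.
\end{lemma}

\begin{proof}
Both sides require that $Z$ satisfy $\Omega_1$ and~$\Omega_2$, so that only
the closures need to be compared. Let $K=\cl((\Omega_1\cup\Omega_2)^Z)$.

A set closed under $(\Omega_1\cup(Z\setminus A))^Z$ contains
$Z\setminus A$. It is therefore closed under~$\Omega_2^Z$ as well, and it
contains~$K$. The same reasoning applies to $\Omega_2\cup(Z\cap A)$. So if
$K=Z$ then both closures equal~$Z$.

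Conversely, assume that both closures equal~$Z$ and that $D=Z\setminus K$ is
nonempty. Among the strongly connected components that meet~$D$, choose a
component~$S$ that cannot be reached from any of the others. By symmetry we
may assume that $S\subseteq A$. Let $Z'=Z\setminus(S\cap D)$. This is a
proper subset of~$Z$ containing $Z\setminus A$, so it is not closed
under~$\Omega_1^Z$. Hence $Z'$ enables the body constraints of some rule
of~$\Omega_1$ with a head literal $l\in S\cap D$. By the choice of~$S$,
every positive element of these constraints that belongs to~$D$ belongs
to~$S$. Those of their positive elements that are in~$Z'$ are therefore
in~$K$. It follows that $K$ enables the same constraints, and $l\in K$. This
contradicts $l\in D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:context}]
We need only consider consistent sets~$Z$ of head literals of
$\Omega\cup\Gamma$, and their extensions~$Y$ by atoms from~$Q_\Omega$. By
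Lemma~\ref{lem:split} with $A=H$, the set~$Z$ is an answer set for
$\Omega\cup\Gamma$ iff
\begin{enumerate}
\item[(i)] $Z$ is an answer set for $\Omega\cup(Z\setminus H)$, and
\item[(ii)] $Z$ is an answer set for $\Gamma\cup(Z\cap H)$.
\end{enumerate}

All positive body elements of~$\lin$ belong to~$Q_\Omega$. So no edge of the
positive dependency graph of $\lin\cup\Gamma$ enters $H\cup Q_\Omega$ from
outside, and Lemma~\ref{lem:split} applies to this program with
$A=H\cup Q_\Omega$. It shows that $Y$ is an answer set for
$\lin\cup\Gamma$ iff
\begin{enumerate}
\item[(i$'$)] $Y$ is an answer set for $\lin\cup(Z\setminus H)$, and
\item[(ii$'$)] $Y$ is an answer set for
$\Gamma\cup(Z\cap H)\cup(Y\cap Q_\Omega)$.
\end{enumerate}
Conditions (ii) and~(ii$'$) are equivalent, because the new atoms do not
occur in~$\Gamma$. By Lemma~\ref{lem:facts} with $X=Z\setminus H$,
condition~(i$'$) implies~(i), and every $Z$ satisfying~(i) has exactly one
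extension~$Y$ satisfying~(i$'$).
\end{proof}

\section{Conclusion}

A finite program with nonnegative integer weights can be replaced by a
nonnested program of linear size, counted in symbols, with exactly one
answer set for each of its own. For a constraint with $m\geq2$ elements and
$b$-bit weights, where $b\leq m$, the worst-case cost of this replacement is
$\Theta(m+mb/\log m)$. For real weights our bounds leave a gap: the
worst-case cost is $\Omega(m^2/\log m)$ and $O(m^2)$.

The proof of Theorem~\ref{th:sound} uses no property of sums other than the
monotonicity of~$\lo_C$. It therefore applies to other monotone conditions,
and by Lemma~\ref{lem:linear} the size is then governed by circuits for
these conditions in which negation is allowed. Our results concern size
only. The translation introduces new choices, and we have not studied their
effect on the running time of solvers.

\end{document}
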